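# Exact Minimax Efficiency of Spatial Sign Shape Estimators under Contamination in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Dang and Chen (2013) gave up full affine equivariance in order to obtain a scatter estimator that is easy to compute, robust and efficient. We ask how efficient any estimator can be when a fixed fraction $\varepsilon$ of the data is actually contaminated. The target is the trace-one shape matrix of a $d$-variate elliptical distribution, and the loss is squared Frobenius error. We assume that $d\ll n\ll d^2$, that the largest eigenvalue is within a constant factor of the average one, and that either the center is known or the logarithm of the radius is tight. No moments are required. Under gross-error contamination the minimax error, in probability, is asymptotically $1/\{(1-\varepsilon)n\}$ for every $\varepsilon<1/2$, the same as if the outliers were labelled and the other observations were normal. Under replacement contamination it is $(1+\sqrt\varepsilon)/\{(1-\sqrt\varepsilon)n\}$ for $\varepsilon\le1/8$. Both constants are attained in polynomial time by orthogonally equivariant estimators built from spatial signs.

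*Key words and phrases:* Shape matrix; spatial sign; gross-error model; replacement contamination; minimax efficiency; orthogonal equivariance.

## 1 Introduction

A robust substitute for the sample covariance matrix should be easy to compute, should tolerate many outliers and should waste little information. Affine equivariant estimators have trouble meeting all three demands. M-estimators such as that of Tyler (1987) are easy to compute, but their breakdown point is at most $1/d$ (Dümbgen and Tyler, 2005). S-estimators (Davies, 1987) have a high breakdown point but require nonconvex optimization.

Visuri, Koivunen and Oja (2000) proposed keeping the eigenvectors of a spatial sign or rank covariance matrix and measuring a robust scale along each of them. Yu, Dang and Chen (2013) studied the rank version, the modified rank covariance matrix (MRCM). They examined mixture contamination through the influence function, replacement contamination through the breakdown point, and efficiency at contaminated models by simulation. Their comparison raises a basic question. What is the highest efficiency that any estimator can have under each kind of contamination, and can a computable estimator reach it?

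In high dimensions, the available answers mainly concern rates. Chen, Gao and Ren (2018) obtained minimax rates for scatter matrices from a depth function. Spectral filters give polynomial-time estimators (Diakonikolas et al., 2019; Dalalyan and Minasyan, 2022) and can have breakdown point $1/2$ (Zhu, Jiao and Steinhardt, 2022). Novikov (2025) used spatial signs to obtain nearly optimal polynomial-time guarantees for elliptical distributions. These results do not identify the constant factor, so they do not determine efficiency.

Sharp constants are known in other settings. Examples without contamination are Ledoit and Wolf (2004) for linear shrinkage, Lee and Valiant (2022) for means, and Elmerraji, Spall and Díaz (2026) for the spatial sign covariance matrix. Examples with contamination are Huber (1964) for univariate location and Gupta, Hopkins and Price (2024) for means in the population limit as $\varepsilon\to0$. We know of no earlier exact minimax constant for the sampling error of a multivariate scatter estimator at a fixed contamination level.

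In this paper we find two such constants. The starting point is a reading of the MRCM as a two-stage method: it chooses a linear space of matrices from the data, and then estimates the scatter robustly within that space. Its space is spanned by the *eigenprojections* of the rank covariance matrix, which outliers can rotate. We use the space spanned by the *summands* of the sign covariance matrix, which outliers can only enlarge.

The main contributions, under the assumptions in the abstract, are as follows. Under gross errors the optimal efficiency is $1-\varepsilon$ for every $\varepsilon<1/2$. Under replacement it is $(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$ for $\varepsilon\le1/8$. Each value is attained by a polynomial-time estimator, and the matching lower bounds apply to all estimators. Thus one percent of contamination costs one percent of efficiency in the first model and eighteen percent in the second.

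Several tools are borrowed. Projecting a held-out sample on a learned space is the idea of linear aggregation (Nemirovski, 2000); see also Lam (2016). Selection by pairwise tests follows Birgé (2006). The simplex geometry of high-dimensional samples was described by Hall, Marron and Neeman (2005). Canonne et al. (2023) separated the two contamination models in a testing problem and filtered with a Gram matrix from which the diagonal is subtracted. Our second estimator adapts their filter. Its exact constant comes from a reflection argument and a matching coupling of Wishart matrices.

Section 2 introduces the models and estimators. Section 3 gives the upper bounds, and Section 4 gives the lower bounds and the resulting efficiencies. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Spatial sign covariance matrix and its modified versions

### 2.1 Spatial signs and elliptical models

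We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, which for matrices are the Frobenius ones. The operator norm is $\|\cdot\|_{op}$. The spatial sign is $S(x)=x/\|x\|$, with $S(0)=0$.

Let $X$ have an elliptical distribution $F$ on $\mathbb R^d$ with center $\mu$ and scatter matrix $\Sigma$, and let $P(X=\mu)=0$. The shape, the effective rank and the spatial sign covariance matrix are
$$\Lambda=\Sigma/\operatorname{tr}\Sigma,\qquad r=1/\|\Lambda\|_{op},\qquad \Theta=E\,S(X-\mu)S(X-\mu)^T .$$
The sign $S(X-\mu)$ has the same law as $S(g)$ with $g\sim N(0,\Lambda)$.

The distribution and its dimension depend on $n$, and $n\to\infty$. We use two assumptions.

**(A1)** $n/r^2\to0$.

**(A2)** Either $\mu$ is known, or $\log(\|X-\mu\|/R_n)$ is tight for some unknown constants $R_n>0$.

Under (A1), the second alternative in (A2) holds for normal scale mixtures with a fixed mixing law, including the Cauchy distribution. Put $\omega=1/r+1/n$, so that $\sqrt n\,\omega\to0$.

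### 2.2 Contamination models

Start with an independent sample of size $n$ from $F$, called the clean sample.

In the *gross-error model*, each point is independently replaced with probability $\varepsilon$ by an independent draw from a distribution $Q$. The data $x_1,\dots,x_n$ are then a sample from $(1-\varepsilon)F+\varepsilon Q$. The distribution $Q$ is arbitrary and may depend on $n$ and $F$.

In the *replacement model*, at most $\varepsilon n$ points are replaced by arbitrary values. The choice may be randomized, and may depend on $F$ and on the clean sample.

### 2.3 Modified estimators

We need three operations on points $z_1,\dots,z_N$ of a Euclidean space.

*Downweighting.* Given weights $w_i\in[0,1]$ and scores $f_i$, make the update
$$w_i\leftarrow w_i\Big(1-f_i^2\big/\max_{j:w_j>0}f_j^2\Big).\tag{1}$$
This removes weight in proportion to $w_if_i^2$ and sets at least one positive weight to zero.

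*Median selection.* For distinct $V,V'$ in a finite set of candidates, let $e=S(V-V')$ and
$$D(V,V')=\langle (V+V')/2,e\rangle-\operatorname{Med}_i\langle z_i,e\rangle .$$
Select a candidate that minimizes $\max_{V'\ne V}D(V,V')$.

*Filtered mean.* Start with $w_i\equiv1$. Record the weighted mean $m_w$ and apply (1) with $f_i=\langle z_i-m_w,v\rangle$, where $v$ is a leading unit eigenvector of the weighted covariance matrix. Repeat until that matrix or all the weights vanish. Return the median selection among the recorded means.

Fix a tuning constant $\tau\in(0,1)$. For a center $t$, write $\hat\phi_i=S(x_i-t)S(x_i-t)^T$. If $\mu$ is known, take $t=\mu$ in both constructions below.

The **projection estimator** $\hat\Lambda_P$ is computed as follows, with $k=\lceil\tau n\rceil$.

1. Let $t$ be the filtered mean of $x_1,\dots,x_{n-k}$.
2. Let $\Pi$ be the orthogonal projection on the span of $I,\hat\phi_1,\dots,\hat\phi_{n-k}$.
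3. Return the filtered mean of the $k$ matrices $\Pi\hat\phi_i$, $i>n-k$.

The **filter estimator** $\hat\Lambda_F$ is computed as follows.

1. Let $t$ be the filtered mean of $x_1,\dots,x_n$, and put $w_i\equiv1$.
2. Among scores with $\sum w_if_i=0$ and $\sum w_if_i^2=1$, maximize the absolute value of
$$q_w(f)=\Big\|\sum_i w_if_i\hat\phi_i\Big\|^2-\sum_i w_i^2f_i^2 .$$
3. If the maximum exceeds $\tau$, apply (1) with a maximizer and return to step 2. Otherwise return $\sum w_i\hat\phi_i/\sum w_i$, or $I/d$ if no weight remains.

Each estimator needs $O(n)$ symmetric eigenproblems and polynomially many further operations. Neither uses $\varepsilon$ or $r$. Both are orthogonally equivariant if ties are broken using inner products only. A final projection on the positive semidefinite matrices of trace one can only reduce the error.

## 3 Robustness properties

### 3.1 Gross-error approach

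**Theorem 3.1** *Assume (A1) and (A2), fix $\varepsilon<1/2$, and put $\Delta=\|\Lambda-I/d\|$. In the gross-error model, for every sequence of contaminating distributions,*
$$n\|\hat\Lambda_P-\Lambda\|^2\le\frac{n\Delta^2}{1+(1-\varepsilon)(1-\tau)n\Delta^2}+o_P(1)\le\frac1{(1-\varepsilon)(1-\tau)}+o_P(1).$$

**Remark 3.1** (i) The first bound is the asymptotic error of oracle linear shrinkage of $(1-\varepsilon)(1-\tau)n$ clean observations. It also covers $n<d$.

(ii) There is no bias term at this order, even for $\varepsilon$ near $1/2$. For comparison, contaminate $N(0,I)$ by $N(0,\operatorname{diag}(I_{d/2},4I_{d/2}))$. The coordinate axes are eigenvectors of the rank covariance matrix, and the median absolute deviations along them take two distinct values that do not depend on $d$. With these axes, the normalized MRCM functional has bias of order $d^{-1/2}$. This dominates $n^{-1/2}$ when $n\gg d$.

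If computing time is ignored, any estimator can be protected in the same way.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $T$ be any matrix-valued estimator defined on finite samples. Apply $T$ to every subsample of $x_1,\dots,x_{n-k}$. Let $\hat T$ be the median selection among the results, based on $\hat\phi_i$, $i>n-k$, with $t$ as for $\hat\Lambda_P$. If $T_0$ is the value of $T$ on the uncontaminated points among $x_1,\dots,x_{n-k}$, then*
$$\|\hat T-\Lambda\|\le\|T_0-\Lambda\|+O_P(\omega).$$

**Remark 3.2** The remainder is $o_P(n^{-1/2})$. The rule $T$ may be, for example, a nonlinear shrinkage estimator such as that of Hediger, Näf and Wolf (2022). The construction takes exponential time.

### 3.2 Replacement approach

Under (A1), the clean matrices $S(x_i-\mu)S(x_i-\mu)^T-\Theta$ are nearly orthonormal. The next lemma is deterministic and uses only this geometry.

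**Lemma 3.1** *Let $\hat\phi_1,\dots,\hat\phi_n,\theta$ be points of a Euclidean space. Suppose that $G$ is a set of $(1-\varepsilon)n$ indices with $\varepsilon\le0.1255$, and that*
$$\big\|(\langle\hat\phi_i-\theta,\hat\phi_j-\theta\rangle)_{i,j\in G}-I\big\|_{op}\le\tau/1000 .$$
*Then steps 2 and 3 of the filter estimator, started at $w_i\equiv1$, return a point $m_w$ with*
$$n\|m_w-\theta\|^2\le(1+\tau)\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$

**Theorem 3.3** *Assume (A1) and (A2), and fix $\varepsilon\le1/8$. Uniformly over all replacements of at most $\varepsilon n$ observations,*
$$n\|\hat\Lambda_F-\Lambda\|^2\le(1+\tau)\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}+o_P(1).$$

**Remark 3.3** The filter reacts to directions with too little variation as well as too much. This symmetry is what controls the loss of good observations at an arbitrarily small threshold $\tau$.

## 4 Minimax efficiency

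The following lower bounds hold already for normal distributions with known center.

**Theorem 4.1** *Let $d\to\infty$ and $n/d\to\infty$, and fix $0<\varepsilon<1/2$ and $\eta>0$. For every sequence of estimators $V$, and in each case below, there are normal laws with center $0$ and $r/d\to1$, together with contaminations, for which the following holds.*

*(i) In the gross-error model, $n\|V-\Lambda\|^2\ge1/(1-\varepsilon)-\eta$ with probability tending to one.*

*(ii) In the replacement model, $n\|V-\Lambda\|^2\ge(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)-\eta$ with probability tending to one.*

*(iii) In the replacement model, $n\|V-\Lambda\|^2\ge1/(1-2\varepsilon)-\eta$ with probability at least $1/2-o(1)$.*

Fix $\kappa>1$. Let $\mathcal F_n$ be a class of elliptical laws with $r\ge d/\kappa$ that satisfies (A2) uniformly and contains all centered normal laws with $r\ge d/\kappa$.

**Corollary 4.1** *Let $n/d\to\infty$ and $n/d^2\to0$. Define*
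$$c(\varepsilon)=\begin{cases}\dfrac1{1-\varepsilon}&\text{for gross errors with }0<\varepsilon<1/2,\\[2mm]\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}&\text{for replacement with }0<\varepsilon\le1/8.\end{cases}$$
*With the supremum taken over $\mathcal F_n$ and all contaminations in the model,*
$$\inf_V\sup P\{n\|V-\Lambda\|^2>c\}\longrightarrow\begin{cases}0,&c>c(\varepsilon),\\1,&c<c(\varepsilon).\end{cases}$$
*The first limit is attained by $\hat\Lambda_P$ and $\hat\Lambda_F$ respectively, if $\tau\to0$ sufficiently slowly.*

Indeed, Theorems 3.1 and 3.3 hold along every sequence of laws and contaminations, so they hold uniformly. A diagonal argument lets $\tau$ tend to zero, and Theorem 4.1 gives the converse.

The normalized sample covariance matrix of $n$ clean normal observations has squared error asymptotic to $1/n$. The optimal relative efficiency is therefore $1/c(\varepsilon)$.

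| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.125 |
|---|---|---|---|---|
| Gross errors | 0.990 | 0.950 | 0.900 | 0.875 |
| Replacement | 0.818 | 0.635 | 0.519 | 0.478 |

Table 1: Optimal limiting efficiencies under the assumptions of Corollary 4.1.

## 5 Discussion

A $d\times d$ shape matrix has about $d^2/2$ parameters. When $n\ll d^2$, the span of the observed outer products is a small part of the parameter space, yet it contains the sign covariance matrix of the unknown clean subsample. Robust estimation inside that span costs almost nothing, which explains Theorem 3.1. An adversary who sees the sample can do more harm, because it can align the outliers with the sampling error. This explains the term $\sqrt\varepsilon$.

The order $d^2$ cannot be improved. The laws $N(0,I)$ and $N(0,I+b\varepsilon\operatorname{diag}(1,-1,0,\dots,0))$, for a small constant $b$, can be contaminated to the same distribution (see Chen, Gao and Ren, 2018). Hence an error of order $\varepsilon/d$ is unavoidable.

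We have not determined the replacement constant for $\varepsilon>1/8$. By Theorem 4.1(iii), its formula must change before $\varepsilon=0.4$. Our results are asymptotic and concern Frobenius loss at large effective rank. They do not give Fisher consistency in fixed dimension, or optimality under an affine invariant loss. We also do not know whether Theorem 3.2 has a polynomial-time version for nonlinear shrinkage.

## 6 Appendix

We first record two elementary facts.

Given weights $w$ and a set $G$ of good indices, put
$$\beta=\sum_iw_i,\qquad a=\sum_{i\in G}w_i,\qquad p=1-a/\beta,\qquad \|f\|_w^2=\sum_iw_if_i^2 .$$
Suppose $a>0$ and $\sum w_if_i=0$. Let $\bar f$ be the weighted mean of $f$ on $G$, and set $f^0=(f-\bar f)1_G$. Then $f^0$ has weighted mean zero and is $w$-orthogonal to $f-f^0$. Write $B=\sum_{i\notin G}w_if_i^2$. The Cauchy–Schwarz inequality gives $a^2\bar f^2\le(\beta-a)B$. Since $\|f\|_w^2-\|f^0\|_w^2=a\bar f^2+B$, we obtain
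$$\sum_{i\notin G}w_if_i^2\ge(1-p)\big(\|f\|_w^2-\|f^0\|_w^2\big).\tag{2}$$

Next, suppose that every median used in median selection is within $\zeta$ of $\langle\theta,e\rangle$. Then $D(V,V')$ is within $\zeta$ of
$$\frac{\|V-\theta\|^2-\|V'-\theta\|^2}{2\|V-V'\|}.$$
A candidate $V_*$ nearest to $\theta$ has $\max_{V'}D(V_*,V')\le\zeta$, so the same holds for the selected $\hat V$. Hence $\|\hat V-\theta\|^2-\|V_*-\theta\|^2\le4\zeta\|\hat V-V_*\|$. The triangle inequality gives
$$\|\hat V-\theta\|\le\|V_*-\theta\|+4\zeta.\tag{3}$$

The first lemma is the usual filter guarantee; compare Zhu, Jiao and Steinhardt (2022).

**Lemma 1** *Let $0<\gamma\le1/2$ and $|G|\ge(1/2+\gamma)N$. If $\sum_{i\in G}\langle z_i-\theta,e\rangle^2\le N\sigma^2$ for all unit $e$, then the filtered mean is within $6\sigma/\gamma$ of $\theta$.*

*Proof.* Initially the good weight exceeds the bad weight by at least $2\gamma N$. While this holds, $1-p\ge1/2+\gamma$ and $a\ge2\gamma N$. The scores always satisfy $\|f^0\|_w^2\le N\sigma^2$. If $\|f\|_w^2>N\sigma^2/\gamma$, then by (2) the bad indices bear at least a fraction $(1/2+\gamma)(1-\gamma)\ge1/2$ of the removed weight. The excess of good weight is therefore preserved until an iterate with $\|f\|_w^2\le N\sigma^2/\gamma$ is reached.

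At that iterate, the weighted mean $m_G$ of the good points satisfies $\|m_G-\theta\|^2\le N\sigma^2/a$ and $\|m_G-m_w\|^2\le\|f\|_w^2/a$. Thus one recorded mean is within $2\sigma/\gamma$ of $\theta$. In any direction, fewer than $\gamma N$ good points have $|\langle z_i-\theta,e\rangle|>\sigma/\sqrt\gamma$. Apply (3) with $\zeta=\sigma/\sqrt\gamma$. □

**Lemma 2** *Let $r\ge10$ and $s=S(X-\mu)$. For an absolute constant $C$, the covariance operator of $ss^T$ has norm at most $C/r^2$, and $\|\Theta-\Lambda\|+\|\Theta\|_{op}\le C/r$.*

*Proof.* Let $B$ be symmetric with $\|B\|=1$, and put $B'=B-\langle B,\Lambda\rangle I$. Then $s^TBs-\langle B,\Lambda\rangle$ has the law of $g^TB'g/\|g\|^2$. The numerator is a centered Gaussian quadratic form, and
$$\|\Lambda^{1/2}B'\Lambda^{1/2}\|\le1/r+\|\Lambda\|^2\le2/r.$$
Its fourth moment is therefore at most $C/r^4$. By concavity of the logarithm,
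$$Ee^{-u\|g\|^2}\le(1+2u/r)^{-r/2}\le(1+u/5)^{-5}.$$
Integrating against $u^3\,du$ gives $E\|g\|^{-8}\le C$. Hence $E\langle B,ss^T-\Lambda\rangle^2\le C/r^2$ by Cauchy–Schwarz. This implies all the assertions. □

**Lemma 3** *Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered, with $E\|\xi_1\|^2\le v$ and covariance operator of norm at most $\sigma^2$. Fix $\delta>0$. There is a random set of at least $(1-\delta)N$ indices on which the Gram matrix has operator norm $O_P(N\sigma^2+v)$, and its off-diagonal part has operator norm $O_P(N\sigma^2+\sigma\sqrt{Nv})$. The bounds are uniform in the law of $\xi_1$.*

*Proof.* Let $\Gamma$ be the off-diagonal Gram matrix, and put $\|\Gamma\|_*=\max b^T\Gamma b'$ over $b,b'\in[-1,1]^N$. For a fixed index set $J$ and a bounded set $Z$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$E\sup_{z\in Z}\sum_{i\in J}|\langle\xi_i,z\rangle|\le N\sigma\sup_{z\in Z}\|z\|+2E\sup_{z\in Z}\Big\langle\sum_{i\in J}\epsilon_i\xi_i,z\Big\rangle,\tag{4}$$
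where the $\epsilon_i$ are independent random signs. Taking $Z$ to be the unit ball shows that $E\max_b\|\sum b_i\xi_i\|\le N\sigma+2\sqrt{Nv}$.

Now apply (4) conditionally to $Z=\{\sum_{j\notin J}b_j\xi_j:|b_j|\le1\}$. The last expectation in (4) averages to at most $N\sigma\sqrt{Nv}$. So the $J\times J^c$ block of $\Gamma$ has expected $\|\cdot\|_*$ norm at most $N^2\sigma^2+4N\sigma\sqrt{Nv}$. The matrix $\Gamma$ is four times the average of these blocks over a uniformly random $J$. Consequently
$$E\|\Gamma\|_*\le4N^2\sigma^2+16N\sigma\sqrt{Nv}.$$

Grothendieck's factorization theorem (Pisier, 2012) provides probability vectors $\pi,\pi'$ such that, for all real $b,b'$,
$$|b^T\Gamma b'|\le2\|\Gamma\|_*\Big(\sum\pi_ib_i^2\Big)^{1/2}\Big(\sum\pi_i'b_i'^2\Big)^{1/2}.$$
As in Le, Levina and Vershynin (2017), discard the indices with $\pi_i+\pi_i'>4/(\delta N)$. There are at most $\delta N/2$ of them, and the remaining block has operator norm at most $8\|\Gamma\|_*/(\delta N)$. Discarding also the indices with $\|\xi_i\|^2>2\sum_j\|\xi_j\|^2/(\delta N)$ makes the diagonal $O_P(v)$. □

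From now on, $s_i$ is the spatial sign about $\mu$ of the $i$th clean observation, and $\phi_i=s_is_i^T$.

**Lemma 4** *Assume (A1) and (A2), and fix $\delta>0$. There is a set $H$, determined by the clean sample, such that $P(|H|\ge(1-\delta)n)\to1$ and*
$$\big\|(\langle\phi_i-\Theta,\phi_j-\Theta\rangle)_{i,j\in H}-I\big\|_{op}=O_P(\sqrt n\,\omega).\tag{5}$$
*Let $H_0$ consist of the unaltered indices in $H$. If $\mu$ is known, let $t=\mu$. Otherwise let $t$ be the filtered mean of a block of observations of size proportional to $n$, in which $H_0$ has proportion at least $1/2+\gamma$ for a fixed $\gamma>0$. Then, uniformly in the contamination,*
$$\sup_{\sum c_i^2\le1}\Big\|\sum_{i\in H_0}c_i(\hat\phi_i-\phi_i)\Big\|=O_P(\sqrt n\,\omega).\tag{6}$$

*Proof.* By Lemma 2, $\|\phi_i-\Theta\|^2=1+O(1/r)$. Lemma 3 applied to $\phi_i-\Theta$ then gives (5). Apply Lemma 3 also to the $s_i$, and intersect the two sets, to obtain
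$$\Big\|\sum_{i\in H}s_is_i^T\Big\|_{op}=O_P(n\omega).$$
If $\mu$ is known, (6) is trivial. Otherwise use (A2) to restrict $H$ further to clean radii in $[R_n/K,KR_n]$, with $K$ fixed. Each of the three restrictions can be made to discard at most $\delta n/3$ indices, with probability tending to one.

Lemma 1 gives $\|t-\mu\|=O_P(R_n\sqrt\omega)$. Since $\|S(x)-S(y)\|\le2\|x-y\|/\|x\|$, the errors $e_i=S(x_i-t)-s_i$ satisfy $\max_{H_0}\|e_i\|=O_P(\sqrt\omega)$. We have $\hat\phi_i-\phi_i=s_ie_i^T+e_is_i^T+e_ie_i^T$. The left side of (6) is therefore at most
$$2\Big\|\sum_{H}s_is_i^T\Big\|_{op}^{1/2}\max_{H_0}\|e_i\|+\sqrt n\max_{H_0}\|e_i\|^2=O_P(\sqrt n\,\omega).\qquad\square$$

**Proof of Theorem 3.1:** Choose $\delta$ small in terms of $\tau$ and $1/2-\varepsilon$. With probability tending to one, $H_0$ is then a majority with a fixed margin in both blocks. This remains true after discarding another $2\delta n$ indices.

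The projection $\Pi$ has rank at most $n+1$ and is independent of the clean observations in the second block. Conditionally on $\Pi$, apply Lemma 3 to $\Pi(\phi_i-\Theta)$, $i>n-k$, with $\sigma^2=C/r^2$ and $v=C(n+1)/r^2$. Together with (6), this gives a majority $G$ of the second block, with a fixed margin, on which
$$\sup_{\|e\|=1}\sum_{i\in G}\langle\Pi\hat\phi_i-\Pi\Theta,e\rangle^2=O_P(n\omega^2).$$
Lemmas 1 and 2 yield
$$\|\hat\Lambda_P-\Pi\Lambda\|=O_P(\omega).\tag{7}$$

Let $h$ be the number of indices of $H_0$ in the first block, and let $\bar\phi$ be the mean of the corresponding $\phi_i$. By (5), $\|\bar\phi-\Theta\|^2=(1+o_P(1))/h$. By (6), $\bar\phi$ is within $O_P(\omega)$ of the range of $\Pi$. Lemma 2 also gives
$$|\langle I/d-\Lambda,\bar\phi-\Theta\rangle|\le h^{-1}\sum_{i\le n}|\langle I/d-\Lambda,\phi_i-\Theta\rangle|=O_P(\Delta/r)=o_P(\Delta/\sqrt h).$$
Compare $\Pi\Lambda$ with $(1-b)I/d+b\bar\phi$, where $b=h\Delta^2/(1+h\Delta^2)$. We obtain
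$$\|\Pi\Lambda-\Lambda\|\le(1+o_P(1))\Big(\frac{\Delta^2}{1+h\Delta^2}\Big)^{1/2}+O_P(\omega).$$
Finally, $h/n\ge(1-\varepsilon)(1-\tau)-\delta-o_P(1)$. Combine this with (7) and let $\delta\downarrow0$. □

**Proof of Theorem 3.2:** Choose $\delta$ as above and condition on the first block. Median selection uses at most $4^n$ directions $e$. Fix one of them. By Lemma 2 and Chebyshev's inequality, the probability that more than $\delta n$ indices $i>n-k$ have $|\langle\phi_i-\Theta,e\rangle|>K/r$ is at most $2^n(C/K^2)^{\delta n}$. This is below $5^{-n}$ for a large fixed $K$, so a union bound applies.

By (6), in every direction all but $\delta n$ indices of $H_0$ have $|\langle\hat\phi_i-\phi_i,e\rangle|=O_P(\omega)$, with a common bound. Thus all the medians are within $O_P(\omega)$ of $\langle\Lambda,e\rangle$. Since $T_0$ is a candidate, (3) completes the proof. □

**Proof of Lemma 3.1:** Put $\rho=0.436$. We show by induction that the bad indices have borne at least a fraction $\rho$ of all removed weight. This says $\varepsilon n-p\beta\ge\rho(n-\beta)$, or equivalently
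$$\beta(\rho-p)\ge n(\rho-\varepsilon).\tag{8}$$
It holds initially. Since $\beta\le n$, it implies $\beta>0$ and $p\le\varepsilon$.

Consider an update with maximizer $f$ and $\lambda=q_w(f)$, where $|\lambda|>\tau$. Put $x=\|f^0\|_w^2$. The scores $f^0$ are supported on $G$ and have weighted mean zero. The hypothesis therefore gives $|q_w(f^0)|\le x\tau/1000$.

The maximizer $f$ is an eigenvector of $q_w$ on the space of scores with weighted mean zero. Hence the associated bilinear form satisfies $q_w(f,f^0)=\lambda x$. The reflected vector $f-2f^0$ is also a unit vector of this space, and
$$q_w(f-2f^0)=\lambda(1-4x)+4q_w(f^0).$$
The left side has absolute value at most $|\lambda|$. Dividing by $\lambda$ gives $-1\le1-4x+4x/1000$, so $x<0.5006$. By (2), the bad indices bear at least a fraction $0.8745\times0.4994>\rho$ of the weight removed in this update. This proves (8).

At termination, let $m_G$ be the weighted mean on $G$. The hypothesis gives $\|m_G-\theta\|^2\le(1+\tau)/a$. The scores $f=1/\beta-1_G/a$ have weighted mean zero and satisfy
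$$\|f\|_w^2=p/a,\qquad \sum w_if_i\hat\phi_i=m_w-m_G.$$
The stopping rule gives $\|m_w-m_G\|^2\le(1+\tau)p/a$. Using $a=(1-p)\beta$ and (8),
$$n\|m_w-\theta\|^2\le(1+\tau)\frac{n(1+\sqrt p)^2}{a}\le(1+\tau)\frac{\rho-p}{\rho-\varepsilon}\cdot\frac{1+\sqrt p}{1-\sqrt p}.$$
The function $(\rho-y^2)(1+y)/(1-y)$ increases as long as $y+y^2-y^3\le\rho$. For $0\le y\le\sqrt{0.1255}$, we have $y+y^2-y^3<0.4354<\rho$. The last bound is therefore largest at $p=\varepsilon$. □

**Proof of Theorem 3.3:** Apply Lemma 4 with $\delta<0.0005$. By (5) and (6), with probability tending to one the hypothesis of Lemma 3.1 holds for every replacement, with $G=H_0$, $\theta=\Theta$ and contamination fraction at most $\varepsilon+\delta$. By Lemma 2, $\|\Theta-\Lambda\|=o(n^{-1/2})$. Let $\delta\downarrow0$. □

**Proof of Theorem 4.1:** We use a prior on $\Sigma$ and couple the outliers with the posterior error.

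*Wishart matrices.* For $W\sim W_d(L,I)$ with $L/d\to\infty$, define its standardization $U=(W-LI)/(d\sqrt L)$. For a fixed symmetric unit matrix $e$,
$$E\langle U,e\rangle^2=2/d^2,\qquad E\|U\|^2=1+1/d.\tag{9}$$
The spectral distribution of $\sqrt d\,U$ converges in probability to the semicircle law of variance one (Bai and Yin, 1988). By (9) and Fatou's lemma, its second moment converges too, so $\|U\|\to1$ in probability.

The same limits hold for a symmetric matrix $Z$ with independent centered normal entries, of variance $1/d^2$ above the diagonal and $2/d^2$ on it. Both laws are orthogonally invariant. Give the two matrices the same Haar-distributed eigenvectors and match their ordered eigenvalues. This produces a coupling with
$$\|U-Z\|=o_P(1).\tag{10}$$

*The prior.* Choose integers $\nu$ with $d\ll\nu\ll n$, and let $\Sigma^{-1}\sim W_d(\nu,I/\nu)$. Then $\|\Sigma-I\|_{op}\to0$ in probability. It suffices to prove the probability bounds averaged over this prior.

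Let $x_J$ be $N$ observations from $N(0,\Sigma)$, with $N$ of order $n$. Put
$$M_J=N^{-1}\sum_{i\in J}x_ix_i^T,\qquad A=\nu I+NM_J.$$
By conjugacy, $\Sigma=A^{1/2}W^{-1}A^{1/2}$, where $W\sim W_d(\nu+N,I)$ is independent of $x_J$.

Write $\approx$ for equality up to a matrix of norm $o_P(d/\sqrt n)$. Both $A/(\nu+N)$ and $W/(\nu+N)$ tend to $I$ in operator norm. Also $A/(\nu+N)\approx M_J$, because $\|M_J-I\|=O_P(d/\sqrt\nu)$. Therefore
$$\Sigma\approx M_J-\frac d{\sqrt N}U.\tag{11}$$

For (i) and (ii) we find a statistic $M$ such that, for every unit matrix $e$ computed from the data,
$$\|\Sigma-M\|^2=(c+o_P(1))\frac{d^2}n,\qquad\langle\Sigma-M,e\rangle=o_P(d/\sqrt n).\tag{12}$$
This suffices. Indeed, $(\operatorname{tr}\Sigma)\|V-\Lambda\|$ is at least the distance from $\Sigma-M$ to the span of $V$ and $M$, and $\operatorname{tr}\Sigma/d\to1$. Thus (12) gives $n\|V-\Lambda\|^2\ge c-o_P(1)$.

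*(i)* Take $Q$ to be the point mass at $0$, and condition on the set $J$ of unaltered indices. Then $U$ is independent of the data. Equations (9) and (11) give (12) with $M=M_J$ and $c=1/(1-\varepsilon)$.

*(ii)* Let $m=\lfloor\varepsilon n\rfloor$ and $N=n-m$. Keep a uniformly random set $J$ of $N$ observations. Replace the others by $\Sigma'^{1/2}z_1,\dots,\Sigma'^{1/2}z_m$, where
$$\Sigma'=A^{1/2}W'^{-1}A^{1/2},\qquad W'\sim W_d(\nu+N,I),$$
and the $z_j$ are independent standard normal vectors, independent of $W'$. Let $U'$ and $U''$ standardize $W'$ and $\sum z_jz_j^T$.

We couple $(W',z)$ with $W$ as follows. If $Z',Z''$ are independent copies of $Z$, then $\sqrt{N/n}\,Z''-\sqrt{m/n}\,Z'$ also has the law of $Z$. Attach $W'$, $z$ and $W$ to these three normal matrices through (10), conditionally independently. Then $W'$ and $z$ remain independent, and
$$\big\|U-\sqrt{N/n}\,U''+\sqrt{m/n}\,U'\big\|=o_P(1).\tag{13}$$
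The adversary knows $W$, which is a function of $\Sigma$ and $x_J$. It draws $(W',z)$ from their conditional law given $W$. The triple $(W,W',z)$ is then independent of $(J,x_J)$.

Thus $\Sigma'$ is a posterior draw given $x_J$. It follows that the observed data have the law of $n$ independent $N(0,\Sigma')$ observations, with $\Sigma'$ drawn from the prior. In particular, the data are independent of $J$.

Let $M=n^{-1}\sum_{i\le n}x_ix_i^T$. By the analogue of (11) for $\Sigma'$, and by (13),
$$M-M_J\approx\frac mn\Big(\frac d{\sqrt m}U''-\frac d{\sqrt N}U'\Big)\approx\sqrt\varepsilon\,\frac d{\sqrt N}U.$$
Combining this with (11),
$$\Sigma-M\approx-(1+\sqrt\varepsilon)\frac d{\sqrt N}U\approx(1+\varepsilon^{-1/2})(M_J-M).\tag{14}$$
This gives the first part of (12), with $c=(1+\sqrt\varepsilon)^2/(1-\varepsilon)=(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$.

Given the data, $J$ is uniform. Hence $\langle M_J-M,e\rangle$ has conditional mean zero and conditional variance at most
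$$\frac1{Nn}\sum_i\langle x_ix_i^T-M,e\rangle^2\le\frac{\|\Gamma\|}{Nn},$$
where $\Gamma$ is the Gram matrix of the matrices $x_ix_i^T-\Sigma'$. Given $\Sigma'$ with $\|\Sigma'\|_{op}\le2$, the entries of $\Gamma$ have second moments $O(d^4)$ on the diagonal and $O(d^2)$ off it. So $\|\Gamma\|=O_P(\sqrt n\,d^2+nd)=o_P(nd^2)$, and the conditional variance is $o_P(d^2/n)$. By (14), the second part of (12) follows.

*(iii)* Take $N=n-2m$. Since $Z$ and $-Z$ have the same law, (10) lets us couple $W'$ and $W$, independently of $x_J$, so that $\|U+U'\|=o_P(1)$. Define $\Sigma'$ as before. Append $m$ fresh observations from $N(0,\Sigma)$ and $m$ from $N(0,\Sigma')$.

The resulting data can be regarded as a sample from either law with $m$ replacements, and both parameters have the prior distribution. By (11), $\Sigma'-\Sigma\approx2dU/\sqrt N$. By (9), this difference is asymptotically orthogonal to $I$. Since both matrices tend to $I$ in operator norm, their shapes are $(2+o_P(1))/\sqrt N$ apart. Any estimate is at least half this distance from one of them. The stated bound therefore holds under at least one of the two interpretations. □
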